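\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\GG}{\mathbb G}
\newcommand{\Th}{\mathsf T}
\newcommand{\Bl}{\mathsf B}
\newcommand{\Po}{\operatorname{Po}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\aut}{\operatorname{aut}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{silemma}{Lemma}[section]

\title{Sparse Latent-Variable Networks Are Trees of Latent Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent-variable models explain a network by hidden node attributes,
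given which ties form independently.  When one such model is rejected,
another with more dimensions or a different kernel can be tried.  This
paper determines which local structures the whole class can produce in
the sparse regime, with no restriction on the attributes or the kernel
and no moment conditions.  First, we prove that four properties of a
random rooted network are equivalent: it is a local limit of
latent-variable models; it is a node sample of a denser network at
every sampling rate; the neighbor counts around every motif are mixed
Poisson; and it is a branching tree of Poisson random-connection models
glued at single nodes.  This is a counterpart of the Aldous--Hoover
theorem for networks with finite degrees.  Second, the limits seen from
a typical node are exactly the limits of thin node samples of arbitrary
graphs.  This yields a limit object for every convergent graph sequence
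of intermediate density, and a shared-neighbor intensity decides whether
one latent space suffices.  Third, we construct a goodness-of-fit test
that is valid for all sparse latent-variable models at once and
consistent against every limit that is not a tree of latent spaces.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many statistical models of networks share one premise: nodes carry
hidden attributes, and ties form independently once the attributes are
given.  Blockmodels, graphons, latent position models \citep{hoff}, and
spatial models with popularity weights differ only in the attribute
space and the kernel.  Rejecting one of them therefore says little about
the premise.  \citet{pr} decompose degree assortativity in a spatial
model of this kind, reject the model on friendship and co-authorship
data, and read the residuals as signs of triadic closure and of teams.
One could reply that the latent space had too few dimensions or the
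wrong kernel.  Assessing that reply requires knowing what the entire
class can generate.

For dense networks the answer is the theorem of \citet{aldous} and
\citet{hoover}.  For networks with finite degrees, local limits have
been computed one family at a time.  They are multitype branching
processes for kernels of the form $\kappa/n$ \citep{bjr07}, marked
random-connection models for kernels of a rescaled distance
\citep{hhm}, and trees of cliques for random intersection graphs
\citep{kurauskas}.  The general case is harder because the attribute
space and the kernel may change arbitrarily with the number of nodes,
and need not converge in any sense.  \citet{br11} and \citet{bjr11}
raise the problem of matching sparse limits with random graph models,
and \citet{orbanzroy} ask for a sparse analogue of the Aldous--Hoover
theorem.

Our starting point is the edge-Palm theorem of \citet{pr}.  Around an
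edge, count the nodes adjacent to the first endpoint only, to the second
only, and to both.  In their model the three limiting counts are
conditionally independent Poisson variables, and their decomposition of
assortativity is a consequence of this.  The same property can be
required around any connected motif, and it then refers to the graph
alone.  This suggests three questions.  Does the property characterize
latent-variable models?  If so, what do the networks that have it look
like?  Can it be tested?

The property does characterize the class, and it forces a specific
structure.  Each node has a latent space populated by a Poisson process.
Ties within that space follow a kernel.  Each inhabitant has a further
space of its own, and different spaces touch only at single nodes, so
every cycle lies inside one space.  The picture resembles the account of
\citet{feld}, in which a person's ties are organized around several
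separate foci.  Here it is deduced from conditional independence and
sparsity.

The paper makes three contributions.  First,
Theorem~\ref{thm:main} proves that latent limits, node samples at every
rate, networks with mixed-Poisson motif counts, and trees of latent
spaces are the same objects.  Second, Theorem~\ref{thm:typical}
identifies the limits seen from a typical node with the limits of thin
samples of arbitrary graphs, and Theorem~\ref{thm:single} says when the
tree reduces to a single space.  Third, Theorem~\ref{thm:gate} extends
the goodness-of-fit gate of \citet{pr} from parametric families to the
premise that those families share.

Several ideas come from earlier work.  For point processes,
\citet{mecke} characterized Cox processes as those that are thinnings
at every rate, and \citet{kall75} studied their appearance as limits of
thinnings.  Labeling nodes by points of the half-line and applying the
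representation of \citet{kall90} is the method of graphex theory
\citep{caronfox,veitchroy,bccv}.  That theory samples until finitely many
edges remain, which reduces a bounded-degree graph to isolated edges.
We sample until finitely many edges remain at each node.  Kallenberg's
theorem then does not apply to the graph as a whole, and the main new
step is to find the pieces to which it does.  Tree-indexed
representations appear in \citet{austinpanchenko}, where the tree is part
of the assumed symmetry; here it is a conclusion.  The closest result we
know is that of \citet{frenkel}, who defines convergence for graphs of
intermediate density and constructs limit objects for sequences in which
short cycles are negligible.  Corollary~\ref{cor:frenkel} gives a limit
object without that restriction.

Section~\ref{sec:model} defines the class, and Section~\ref{sec:rep}
states the representation.  Section~\ref{sec:typical} treats typical
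nodes, Section~\ref{sec:gate} constructs the test, and
Section~\ref{sec:appl} applies the criterion to teams and closure.
Section~\ref{sec:disc} discusses limitations.  All proofs are in the
Supplement.

\section{Model class and local observables}
\label{sec:model}

A \emph{law} is a probability measure on isomorphism classes of
connected, locally finite, rooted simple graphs.  Write $B_r(G)$ for the
subgraph induced by the vertices within distance $r$ of the root.  Laws
converge when the distribution of $B_r$ converges for every $r$
\citep{bs,aldouslyons}.

A \emph{latent-variable model} on $n$ nodes consists of a measurable
space, probability measures $P^\circ$ and $P$ on it, and a symmetric
measurable kernel $q$ with values in $[0,1]$.  The attributes
$Z_1\sim P^\circ$ and $Z_2,\dots,Z_n\sim P$ are independent.  Given them,
each pair $\{i,l\}$ is an edge independently with probability
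$q(Z_i,Z_l)$.  The law of the model is that of the component of node
$1$, rooted there.  The model is \emph{uniformly rooted} if $P^\circ=P$.
A law is \emph{latent} if it is the limit, as $n\to\infty$, of the laws
of such models.  Every ingredient may depend on $n$.

The \emph{thinning} $\Th_p\mu$ keeps the root, keeps every other vertex
independently with probability $p$, and takes the component of the
root.  A law $\mu$ is \emph{divisible} if for every $t\ge1$ there is a
law $\mu_t$ with $\Th_{1/t}\mu_t=\mu$.

\begin{lemma}[Thinning loses no information]
\label{lem:thin}
For $p\in(0,1]$ the map $\Th_p$ is continuous and injective, and a
sequence $(\nu_n)$ is tight whenever $(\Th_p\nu_n)$ is.  Consequently the
set $\mathcal D$ of divisible laws is closed, $\mu_t$ is unique and
continuous in $\mu\in\mathcal D$, and $\Th_{s/t}\mu_t=\mu_s$ for
$1\le s\le t$.
\end{lemma}

A \emph{motif} is a connected graph $F$ on $\{0,\dots,k\}$.  A
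\emph{copy} of $F$ is an isomorphism $\varphi$ onto an induced subgraph
that sends $0$ to the root.  For nonempty $S\subseteq\{0,\dots,k\}$, let
$N_S(\varphi)$ count the vertices outside the copy whose neighbors in
the copy are exactly $\varphi(S)$.  For a vector $j=(j_S)$ of
nonnegative integers, put
\[
 M_F^\mu(j)=\E_\mu\,\#\{\varphi:N_S(\varphi)=j_S\text{ for all }S\}.
\]
Write $|j|=\sum_Sj_S$, $j!=\prod_Sj_S!$,
$\lambda^j=\prod_S\lambda_S^{j_S}$, and
$\Po_\lambda(j)=e^{-|\lambda|}\lambda^j/j!$.  Every vertex of a counted
copy has degree at most $k+|j|$, so $M_F^\mu(j)\le(k+|j|)^k$.

\section{Representation: four descriptions of a latent network}
\label{sec:rep}

A \emph{tree of latent spaces} is specified by a standard Borel space
$\mathcal X$ of traits, a distribution for the trait of the root, and
Borel maps
\[
 f:\mathcal X\times\R_+\to[0,1],\qquad
 q:\mathcal X\times\R_+^2\to[0,1],\qquad
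 \sigma:\mathcal X\times\R_+\to\mathcal X,
\]
with $q$ symmetric in its last two arguments.  Starting from the root,
every node independently does the following, where $x$ is its trait.
\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item It has one child at each point $\theta$ of a unit-rate Poisson
process on $\R_+$.
\item It is joined to the child at $\theta$ with probability
$f(x,\theta)$, and its children at $\theta$ and $\theta'$ are joined with
probability $q(x,\theta,\theta')$, all independently.
\item It gives the child at $\theta$ the trait $\sigma(x,\theta)$.
\end{enumerate}
The network is the component of the root, which is required to be
locally finite.  Any $\sigma$-finite standard measure space can be coded
in $\R_+$, so $\theta$ may stand for a position in $\R^d$, a popularity,
and any further randomness.  A child need not be adjacent to its parent.

\begin{theorem}[Representation of sparse latent-variable networks]
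\label{thm:main}
For a law $\mu$ the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item $\mu$ is latent.
\item $\mu$ is divisible.
\item For every motif $F$ there is a measure $\Pi_F$ on the closed
nonnegative orthant such that
\begin{equation}
 M_F^\mu(j)=\int\Po_\lambda(j)\,\Pi_F(d\lambda)\qquad\text{for all }j.
 \label{eq:mp}
\end{equation}
\item $\mu$ is the law of a tree of latent spaces.
\end{enumerate}
In that case the measures $\Pi_F$ are unique, and for $F$ on $k+1$
vertices
\begin{equation}
 M_F^{\mu_t}(j)=t^k\int\Po_{t\lambda}(j)\,\Pi_F(d\lambda).
 \label{eq:scaled}
\end{equation}
\end{theorem}

The familiar limits are the two extreme cases of (d).  If $q=0$, the
network is a multitype Poisson branching process.  If the children of
the root have $f=0$, it is a mixture of Poisson random-connection
models, and we call it a \emph{single-space} network.  The limit of the
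model of \citet{pr} is of this kind.  Intermediate cases arise when
uniform long-range ties are added to a spatial model, or when nodes have
independent home and work locations and can meet near either.  The
theorem says that growing dimension, multiple scales, and irregular
kernels produce nothing beyond such combinations.

The main implication is from (b) to (d), and its proof has three parts
(Section~\ref{sec:s3}).  The laws $\mu_t$ are coupled into one infinite
graph, which represents the network at infinite population density.  We
show that a vertex reached from the root by two disjoint paths is reached
by a positive frequency of disjoint paths, and that this makes the blocks
at the root a $\sigma$-finite exchangeable structure.  We then show that
the graphs hanging from these blocks are conditionally independent and
again divisible, so the argument can be repeated.  The division into
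spaces is thus read from the cut vertices of a graph whose law is
determined by $\mu$.

\section{Typical nodes, sampled networks, and single spaces}
\label{sec:typical}

For a finite graph $H$, let $U(H)$ be the law of the component of a
uniform vertex.  A limit of such laws is called \emph{sofic}.

\begin{theorem}[Limits seen from a typical node]
\label{thm:typical}
For a law $\mu$ the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item $\mu$ is the limit of uniformly rooted latent-variable models.
\item $\mu$ is the law of a tree of latent spaces, and every $\mu_t$ is
sofic.
\item $\mu=\lim\Th_{p_n}U(H_n)$ for some finite graphs $H_n$ and some
$p_n\to0$.
\end{enumerate}
Moreover, for every finite graph $H$ and $p\in(0,1)$ there is a law
satisfying \textup{(i)} whose $r$-ball, for every $r$, is within total
variation distance $\E\min(1,p|B_r|)$ of that of $\Th_pU(H)$.  The
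expectation is under $\Th_pU(H)$.
\end{theorem}

The graphs $H_n$ are arbitrary.  A network that is sparse because only a
small random fraction of its nodes is observed is therefore close to
latent, whatever process created it.  The same fact has a consequence
for graph limits.

\begin{corollary}[Limit objects at intermediate density]
\label{cor:frenkel}
Let $H_n$ have maximum degree at most $d_n$, for integers $d_n\to\infty$.
Suppose that $\hom(F,H_n)/(|H_n|d_n^{\,k})$ converges for every connected
$F$ on $k+1$ vertices, as in \citet{frenkel}.  Then there is a tree of
latent spaces in which each of these limits is the expected number of
injective homomorphisms of $F$ that send $0$ to the root.
\end{corollary}

Now let $\mu$ satisfy (i), with a root degree that is not identically
zero and has a finite third moment.  Take $F$ to be an edge, normalize
$\Pi_F$, and put $\Gamma=\lambda_{\{0,1\}}$ and
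$\Lambda_i=\lambda_{\{i\}}+\Gamma$.  By \eqref{eq:mp} and the law of
total covariance, the degree assortativity equals
\[
 \frac{\Cov(\Lambda_0,\Lambda_1)+\E\Gamma}{\Var\Lambda_0+\E\Lambda_0}.
\]
The two-channel formula of \citet{pr} thus holds throughout the class,
and both channels are determined by $\mu$.  The shared-neighbor
intensity at distance two carries different information.  Let
$\Pi_\wedge$ be the mixing measure of the path $0$--$1$--$2$, and let
$\Gamma_\wedge=\lambda_{\{0,2\}}+\lambda_{\{0,1,2\}}$ be the intensity of
further common neighbors of its ends.

\begin{theorem}[When one space suffices]
\label{thm:single}
Let $\mu$ be a limit of uniformly rooted latent-variable models, with a
root degree of finite second moment.  Then $\mu$ is the law of a
single-space network if and only if $\Pi_\wedge\{\Gamma_\wedge=0\}=0$.
\end{theorem}

\section{A goodness-of-fit gate for the whole class}
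\label{sec:gate}

Condition \eqref{eq:mp} says that $j!\,M_F^\mu(j)$ is a moment sequence,
which is a family of inequalities among observable frequencies.  For
example, if $e_i$ is the fraction of edges whose ends have exactly $i$
common neighbors, every latent limit with finite mean degree satisfies
$(i+1)e_{i+1}e_{i-1}\ge ie_i^2$.  By Theorem~\ref{thm:main}, the full
family of moment inequalities leaves nothing out.

For an observed graph $H$ on $n$ nodes, put $\widehat M_F=M_F^{U(H)}$.
Let $Q(\lambda)=\sum_jc_j\lambda^j$ be a nonzero polynomial that is
nonnegative on the orthant.  For $n\ge2(k+1+\deg Q)$ define
\[
 W_n(F,Q)=\sum_jc_j\,j!\,\frac{n^{|j|}}{(n-k-1)_{|j|}}\,\widehat M_F(j),
 \qquad
 c(F,Q)=(k+1)\sum_j|c_j|\,j!\,2^{|j|}(k+|j|)^k,
\]
where $(a)_b$ is the falling factorial.  Enumerate the pairs with
rational coefficients as $(F_i,Q_i)_{i\ge1}$.  The gate rejects if, for
some $i\le n$ at which the statistic is defined,
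\[
 W_n(F_i,Q_i)<-2^{i+1}c(F_i,Q_i)\,n^{-1/8}.
\]

\begin{theorem}[Validity and consistency]
\label{thm:gate}
Under every uniformly rooted latent-variable model on $n$ nodes with
$\E\deg(1)^2\le\sqrt n$, the gate rejects with probability at most
$n^{-1/4}$.  If $H_n$ are random graphs on $n$ nodes and $U(H_n)$
converges in probability to a law that is not latent, the gate rejects
with probability tending to one.
\end{theorem}

\section{Application to teams and triadic closure}
\label{sec:appl}

\citet{pr} name two mechanisms that their spatial model lacks.  The
criterion shows to what extent richer attributes could replace them.

In the \emph{team network} with rates $(\beta_i)_{i\ge1}$,
$\sum\beta_i<\infty$, the root belongs to independent
Poisson$(\beta_i)$ numbers of teams with $i$ other members.  Each new
member belongs to further teams in the same way, and every team is a
clique.  \emph{Closure} with probability $\tau$ joins each nonadjacent
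pair with $c$ common neighbors, independently and in one pass, with
probability $1-(1-\tau)^c$.  For a single-space network we suppress the
root trait and write
$\Theta(\theta)=\int q(\theta,\theta')\{1-f(\theta')\}\,d\theta'$.

\begin{proposition}[Teams and closure]
\label{prop:mech}
\textup{(i)} The team network is latent if and only if there is a measure
$\pi$ on $[0,\infty)$ with
$(i+1)\beta_{i+1}=\int\Po_\lambda(i)\,\pi(d\lambda)$ for all $i\ge0$.  In
particular, it is not latent if team sizes are bounded and some teams
have at least three members.

\textup{(ii)} Consider a single-space network whose root is not almost
surely isolated.  Suppose that $\int f$ and $\int q(\theta,\cdot)$ are
bounded by a constant and that $\int_{\{f>0\}}f/\Theta<\infty$ almost
surely.  After closure with any $\tau>0$, the root degree is not mixed
Poisson, so the network is not latent.
\end{proposition}

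The hypotheses of (ii) hold for the limits of the finite-range spatial
model of \citet{pr}, as checked in Section~\ref{sec:s4}.

\section{Discussion}
\label{sec:disc}

In the sparse regime, independence of ties given independent attributes
has a definite local content.  It says that the network could be a
sample of an arbitrarily dense one.  That statement is equivalent to a
list of moment inequalities, and it forces the network to be a tree of
latent spaces.  A misfit can therefore have three distinct sources: the
wrong kernel on one space, the need for more than one space, or a
failure of the premise.  Theorem~\ref{thm:single} separates the first two
at the population level, and Theorem~\ref{thm:gate} detects the third.

The results have four limitations.  The equivalence in
Theorem~\ref{thm:main} allows the root its own attribute distribution.
For a typical root, the representation and the inequalities remain
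necessary, but the converse also requires soficity.  We have no
intrinsic test of that condition, which in general is stronger than
unimodularity \citep{bclv,bcv}.  Next, attributes are independent draws.
With arbitrary fixed attributes every graph could be generated, so
conditional designs are not covered.  The theory is also local, and says
nothing about structure visible only at growing distances.  Finally, the
gate has conservative constants, and no rate is claimed for its power.

Natural next steps are a practical calibration of the first few
inequalities, and the estimation of the individual spaces from one
observed graph.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHequation}{S\arabic{equation}}
\begin{center}{\LARGE Supplementary Material}\end{center}

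\noindent
Sections~\ref{sec:s1}, \ref{sec:s2}, and~\ref{sec:s3} prove that (b) of
Theorem~\ref{thm:main} is equivalent to (a), (c), and (d) respectively.
Section~\ref{sec:s4} proves the remaining statements.

\section{Thinning and latent limits}
\label{sec:s1}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
The $r$-ball of the thinned graph is a function of $B_r(G)$ and the coins
of its vertices.  This gives continuity.

A sequence of laws is tight exactly when, for every $r$, the largest
degree within distance $r$ of the root is tight.  If that degree is at
least $m+r$, then with probability at least
$p^r\,\Pp\{\mathrm{Bin}(m,p)\ge m'\}$ it is at least $m'$ after thinning.
So tightness of $(\Th_p\nu_n)$ implies tightness of $(\nu_n)$.

For $u$ with coordinates in $(0,1]$, let
$\Phi_F^\mu(u)=\sum_jM_F^\mu(j)(\mathbf1-u)^j$.  A copy survives thinning
with probability $p^k$, and its outside neighbors are thinned
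independently.  Hence
\begin{equation}
 \Phi_F^{\Th_p\mu}(u)=p^k\,\Phi_F^\mu(pu).
 \label{eq:phi}
\end{equation}
At $u=\mathbf1$ the left side is $M_F^{\Th_p\mu}(0)<\infty$.  Since $p$ is
arbitrary, $\Phi_F^\mu$ is a power series in $\mathbf1-u$ that converges
on the open unit polydisc.  By \eqref{eq:phi}, $\Th_p\mu$ determines it on
an open real set, and so determines $M_F^\mu$.

These arrays determine $\mu$.  Call the distance from $0$ in $F$ the
\emph{depth} of a vertex.  If all depths are at most $r$, the copies with
no outside neighbor at any vertex of depth less than $r$ are exactly the
rooted isomorphisms from $F$ to $B_r(G)$.  Thus $\Th_p$ is injective.  The
remaining assertions follow from these three properties and
$\Th_p\Th_{p'}=\Th_{pp'}$.
\end{proof}

\begin{proof}[Proof that \textup{(a)} implies \textup{(b)}]
Fix $p\in(0,1)$.  Let $\nu_n$ be the law of the $n$th model with
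$\lceil(n-1)/p\rceil$ non-root nodes in place of $n-1$.  Thinning it at
rate $p/2$ leaves at most $n$ nodes with probability tending to one.
Given the number left, the result can be embedded in the $n$-node model.
So $(\Th_{p/2}\nu_n)$ is tight, and $(\nu_n)$ has a limit point $\nu$.

The $n$-node model is obtained from the larger one by keeping a uniform
set of $n-1$ non-root nodes.  On any set of bounded size this selection
converges to independent selection with probability $p$.  Hence
$\mu=\Th_p\nu$.
\end{proof}

For the converse we replace sampling without replacement by sampling
with replacement, as in the finite de Finetti theorem of \citet{df}.  Put
$h=-\log(1-p)$.  Replace each vertex of $G\sim\nu$ by an independent
Poisson$(h)$ number of clones, and add one clone of the root as the new
root.  Join two clones when their originals are adjacent.  Let $\Bl_p\nu$
be the law of the root component.

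\begin{silemma}
\label{lem:blow}
The law $\Bl_p\nu$ is latent.  It is a limit of uniformly rooted models if
$\nu$ is sofic.  Its $r$-ball is within total variation distance
$\E_{\Th_p\nu}\min(1,p|B_r|)$ of that of $\Th_p\nu$.
\end{silemma}

\begin{proof}
First let $\nu$ be the law of the component of a random vertex of a
finite graph $H$.  Take as attributes the vertices of
$\lfloor n/(h|H|)\rfloor$ disjoint copies of $H$, with adjacency as the
kernel and $P$ uniform.  Let $P^\circ$ pick the random vertex in a uniform
copy.  These models converge to $\Bl_p\nu$, and they are uniformly rooted
when the vertex is uniform.  Such $\nu$ are dense among all laws, and the
laws $U(H)$ are dense among sofic laws.  The map $\Bl_p$ is continuous,
and both sets of limits are closed by a diagonal argument.  This proves
the first two claims.

The vertices with at least one clone form a $p$-thinning.  Given this
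set, each of its vertices has a second clone with probability at most
$p$: the probability is $p$ for the root and $1-h/(e^h-1)\le p$ for the
others.  The two $r$-balls agree unless this happens inside the thinned
$r$-ball.
\end{proof}

\begin{proof}[Proof that \textup{(b)} implies \textup{(a)}]
The laws $\Bl_{1/t}\mu_t$ are latent.  They converge to $\mu$ as
$t\to\infty$, because $\E_\mu\min(1,|B_r|/t)\to0$.
\end{proof}

\section{The mixed-Poisson criterion}
\label{sec:s2}

We use Bernstein's theorem in several variables
\citep[Theorem~4.2.1]{bochner}: a smooth function $\Psi$ on
$(0,\infty)^m$ with $(-1)^{|j|}\partial^j\Psi\ge0$ for all $j$ is the
Laplace transform of a measure on $[0,\infty)^m$.  A measure is determined
by its Laplace transform on any open set where that transform is finite.

\begin{proof}[Proof that \textup{(b)} implies \textup{(c)}]
By \eqref{eq:phi}, the functions $t^{-k}\Phi_F^{\mu_t}(u/t)$, defined for
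$u$ with coordinates in $(0,t]$, agree on their common domains.  They
therefore define one function $\Psi$ on the open orthant.  Each is a power
series in $\mathbf1-u/t$ with nonnegative coefficients, so Bernstein's
theorem gives $\Psi(u)=\int e^{-\langle u,\lambda\rangle}\Pi_F(d\lambda)$.
Expanding at $u=\mathbf1$ gives \eqref{eq:mp}.
\end{proof}

The converse requires knowing which arrays come from laws.  Let $F+S$ be
the motif obtained by adding a vertex $k+1$ with neighborhood $S$.  For a
vector $j'$ indexed as for $F+S$, let $\rho j'$ be the vector indexed as
for $F$ with $(\rho j')_A=j'_A+j'_{A\cup\{k+1\}}$.  A copy of $F+S$ is a
copy of $F$ together with one outside vertex of pattern $S$.  Hence every
array $M=M^\nu$ satisfies
\begin{equation}
 \sum_{j':\,\rho j'=j}M_{F+S}(j')=(j_S+1)\,M_F(j+\mathbf e_S),
 \label{eq:rec}
\end{equation}
where $\mathbf e_S$ is a unit vector.

\begin{silemma}
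\label{lem:array}
Let $(M_F(j))$ be finite nonnegative numbers that satisfy
\eqref{eq:rec}, are invariant under relabeling the vertices $1,\dots,k$,
and have $\sum_jM_{\{0\}}(j)=1$.  Then $M=M^\nu$ for a law $\nu$.
\end{silemma}

\begin{proof}
Call $(F,j)$ \emph{$r$-complete} if all depths are at most $r$ and $j_S=0$
whenever $S$ contains a vertex of depth less than $r$.  An isomorphism
class $\beta$ of $r$-complete pairs describes an $r$-ball together with
its outside-neighbor counts.

Suppose $(F,j)$ has depths at most $r$ and is not $r$-complete.  Let
$i<r$ be the least depth that occurs in a set $S$ with $j_S\ge1$.  Choose
such an $S$, containing a vertex of depth $i$, by a fixed rule.  By
\eqref{eq:rec},
\[
 M_F(j)=\frac1{j_S}\sum_{j':\,\rho j'=j-\mathbf e_S}M_{F+S}(j').
\]
Repeat this for each term.  The new vertex has depth $i+1$.  The set of
vertices of depth at most $i$ does not change, and its number of outside
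neighbors falls by one.  Along every branch, therefore, $i$ increases
after finitely many steps, and an $r$-complete pair is eventually
reached.

If $M_F(j)>0$, the normalized terms are the transition probabilities of a
Markov chain that surely stops, so no mass is lost.  If $M_F(j)=0$, all
terms vanish.  Grouping the terminal pairs into classes gives
\begin{equation}
 M_F(j)=\sum_\beta a(F,j;\beta)\,\nu^{(r)}(\beta),
 \qquad \nu^{(r)}(\beta)=\frac{M(\beta)}{\aut\beta},
 \label{eq:expand}
\end{equation}
with coefficients $a$ that do not depend on $M$.

Each class $\beta$ is realized by a finite rooted graph, obtained by
adding the prescribed outside vertices.  For the array of this graph,
$\nu^{(r)}$ is the point mass at $\beta$.  So $a(F,j;\beta)$ is the number
of copies of $F$ with counts $j$ in this graph, and hence in every graph
whose $r$-ball and counts are $\beta$.

Return to the given array.  Taking $F=\{0\}$ in \eqref{eq:expand} and
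summing over $j$ shows that $\nu^{(r)}$ is a probability distribution.
Taking $(F,j)$ to be $(r-1)$-complete shows that these distributions are
consistent.  Their projective limit is a law $\nu$, and
\eqref{eq:expand} says that $M=M^\nu$.
\end{proof}

\begin{proof}[Proof that \textup{(c)} implies \textup{(b)}]
Summing \eqref{eq:mp} against $(\mathbf1-u)^j$ shows that the Laplace
transform of $\Pi_F$ equals the finite function $\Phi_F^\mu$ on the open
unit cube.  So $\Pi_F$ is unique and is compatible with relabeling.  The
two sides of \eqref{eq:rec} for $M^\mu$ are the Poisson mixtures of
$\rho_*\Pi_{F+S}$ and of $\lambda_S\Pi_F$.  The latter measure also has a
finite Laplace transform on the cube, so the same argument gives
$\rho_*\Pi_{F+S}=\lambda_S\Pi_F$.

For $t\ge1$ let $M_F^t(j)$ be the right side of \eqref{eq:scaled}.  It is
at most $t^{k+|j|}M_F^\mu(j)$, it is invariant under relabeling, and it is
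normalized.  Also
\[
 \sum_{\rho j'=j}M^t_{F+S}(j')
 =t^{k+1}\int\Po_{t\lambda}(j)\,\lambda_S\,\Pi_F(d\lambda)
 =(j_S+1)M_F^t(j+\mathbf e_S).
\]
By Lemma~\ref{lem:array}, $M^t=M^\nu$ for a law $\nu$.  By
\eqref{eq:phi}, $\Th_{1/t}\nu$ has the same arrays as $\mu$, and so equals
$\mu$.  This also proves \eqref{eq:scaled}.
\end{proof}

\section{The tree representation}
\label{sec:s3}

\begin{proof}[Proof that \textup{(d)} implies \textup{(b)}]
Run the construction with Poisson processes of rate $t$.  Deleting a node
separates its descendants from the root, so thinning at rate $1/t$
returns the original network.  If the new root component had a vertex of
infinite degree, then with positive probability a path to it would
survive thinning and its degree would stay infinite.  So the new
component is almost surely locally finite.
\end{proof}

For the rest of the section, $\mu$ is divisible.

\subsection{The network at infinite density}

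For an integer $t\ge1$, give the root of a graph with law $\mu_t$ the
label $0$, and the other vertices independent uniform labels in $(0,t]$.
Identify vertices with their labels.  Deleting the labels above $s$ and
taking the root component gives the same object for $s$, by
Lemma~\ref{lem:thin}.  Kolmogorov's extension theorem therefore provides
labeled graphs $G_1\subseteq G_2\subseteq\cdots$ with these
distributions.

Their union $\GG$ is countable and connected, and $G_t$ is the root
component among the labels at most $t$.  For a bounded Borel set $A$, let
$G_A$ be the root component among the labels in $A\cup\{0\}$.  It is
locally finite.  The law of $\GG$ is invariant under two operations:
\begin{enumerate}[label=(I\arabic*),itemsep=0pt]
\item permuting finitely many dyadic intervals of equal length in
$(0,\infty)$;
\item replacing the labels in $(0,T]$ by fresh independent uniform labels
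in $(0,T]$.
\end{enumerate}
Indeed, for all large $t$, each operation preserves the law of $G_t$ and
does not change which vertices belong to it.

The \emph{core} $K$ consists of the vertices other than $0$ that are
adjacent to $0$ or are joined to it by two internally disjoint paths in
$\GG$.  By Menger's theorem, these are the vertices that no third vertex
separates from $0$.

Every component of $\GG\setminus(K\cup\{0\})$ has exactly one neighbor in
$K\cup\{0\}$, and this neighbor is not $0$.  To see this, suppose a path
through the component joined two distinct core vertices, and let $w$ be
an interior vertex of it.  After deleting any vertex other than $0$ and
$w$, one of the two ends is still joined to both $w$ and $0$.  Then
$w\in K$, a contradiction.

For $v\in K$, the \emph{pendant graph} at $v$ consists of $v$ and the
components attached to it.  Let $G_t^v$ be the unlabeled component of $v$
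in this graph, rooted at $v$, after the other labels above $t$ are
deleted.  It is locally finite, being a subgraph of some $G_T$.  To
recover the unlabeled $G_1$, restrict $K\cup\{0\}$ to labels at most $1$,
attach $G_1^v$ at each $v$, and take the root component.

\subsection{The core is $\sigma$-finite}

For $v\ne0$, let $\chi_r(v,A)$ indicate that some path of length at most
$r$ from $0$ to $v$ has all its interior vertices in $A$.  With
$I_i=(i,i+1]$, define
\[
 \omega_r(v)=\liminf_{N\to\infty}\frac1N\sum_{i=1}^N\chi_r(v,I_i),
 \qquad
 L(v)=\inf\{r\ge1:\omega_r(v)\ge1/r\}.
\]
We call $L(v)$ the \emph{level} of $v$.  The frequency $\omega_r$ is
nondecreasing in $r$, and a vertex keeps its level under (I1) and (I2).

\begin{silemma}
\label{lem:core}
Almost surely, \textup{(i)} every core vertex has finite level, and
\textup{(ii)} for all $r$ and $t$, only finitely many vertices in $(0,t]$
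have level at most $r$.
\end{silemma}

\begin{proof}
(i) Neighbors of the root have level $1$.  Let $v$ be joined to the root
by two internally disjoint paths.  There are disjoint finite unions $A$
and $A'$ of dyadic intervals, with $A'$ of length one, such that $A$
contains the first path except $0$, and $A'$ contains the interior of the
second.  Then $v\in G_A$ and $\chi_r(v,A')=1$ for some $r$.

There are countably many triples $(A,A',r)$, so fix one.  Enumerate the
vertices of $G_A$ by distance from $0$ and then by label.  Let $v$ be the
$m$th, and set all indicators to zero if there is no such vertex.  Choose
$i_0$ beyond $A\cup A'$.  Every finite permutation of the sets
$A',I_{i_0},I_{i_0+1},\dots$ is induced by an operation (I1) that fixes
$A$ pointwise, and hence fixes $G_A$ and $v$.  So the sequence
\[
 \chi_r(v,A'),\ \chi_r(v,I_{i_0}),\ \chi_r(v,I_{i_0+1}),\ \dots
\]
is exchangeable.  By de Finetti's theorem, its limiting frequency
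$\omega_r(v)$ is almost surely positive when its first term is $1$.  Then
$L(v)<\infty$.

(ii) Let $t$ be an integer.  For $i\ge t$, let $Y_i$ count the
$v\in(0,t]$ with $\chi_r(v,I_i)=1$.  These vertices lie in the $r$-ball of
$G_{(0,t]\cup I_i}$, so $Y_i$ is finite.  By (I1), the $Y_i$ are
identically distributed.  If at least $m$ vertices in $(0,t]$ have level
at most $r$, the lower limit of the averages of $\min(Y_i,m)$ is at least
$m/r$.  By Fatou's lemma, this event has probability at most
$r\,\E\min(Y_t/m,1)$, which tends to zero as $m\to\infty$.
\end{proof}

Core vertices can now be indexed by their level and the rank of their
label within that level.  Let $\mathcal C$ be the labeled graph induced on
$K\cup\{0\}$, together with the levels.

\subsection{The pendant graphs}

\begin{silemma}
\label{lem:pendant}
Almost surely, for every $v\in K$, the limit
\begin{equation}
 \nu^v=\lim_{T\to\infty}\Th_{1/T}\,\delta_{G_T^v}
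 \label{eq:nuv}
\end{equation}
along the integers exists and is a divisible law.  Given $\mathcal C$ and
$(\nu^v)_{v\in K}$, the graphs $G_1^v$ are independent with laws $\nu^v$.
\end{silemma}

\begin{proof}
Consider the operation that resamples only the non-core labels in
$(0,T]$.  The core is defined without reference to labels, so performing
this operation after (I2) has the same effect in distribution as (I2)
alone.  It therefore preserves the law of $\GG$.

The operation leaves unchanged $\mathcal C$ and all $G_{T'}^v$ with integer
$T'\ge T$.  Let $\mathcal F_T$ be the $\sigma$-field that these generate.
For $t\le T$ it replaces each $G_t^v$ by a $(t/T)$-thinning of $G_T^v$.
These thinnings are independent, because the pendant graphs are disjoint.
Hence, for finitely many indexed core vertices and bounded functions
$\psi_v$, on the event that these vertices exist,
\[
 \E\Bigl[\prod_v\psi_v(G_t^v)\Bigm|\mathcal F_T\Bigr]
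 =\prod_v\int\psi_v\,d\bigl(\Th_{t/T}\delta_{G_T^v}\bigr).
\]
The $\mathcal F_T$ decrease to a $\sigma$-field $\mathcal F_\infty$.  Let
$\nu_t^v$ be the conditional law of $G_t^v$ given $\mathcal F_\infty$.
Apply reverse martingale convergence with the $\psi_v$ ranging over the
countably many indicators of balls.  This shows that
$\Th_{t/T}\delta_{G_T^v}\to\nu_t^v$ almost surely, and that the $G_1^v$
are independent given $\mathcal F_\infty$.

Continuity of thinning gives $\Th_{1/t}\nu_t^v=\nu_1^v$ for all integers
$t$.  So $\nu^v=\nu_1^v$ is divisible.  Both $\mathcal C$ and the $\nu^v$
are $\mathcal F_\infty$-measurable, which gives the last claim.
\end{proof}

By \eqref{eq:nuv}, a core vertex keeps its law $\nu^v$ under (I1).

\subsection{One generation}

We use the following case of Kallenberg's representation theorem
(\citealp{kall90}; \citealp[Proposition~9.1 and Theorem~9.24]{kall05}).

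\medskip\noindent
\emph{Let $\xi$ be a locally finite random measure on $\R_+^2$ whose law
is invariant under applying \textup{(I1)} to both coordinates at once.
Suppose that $\xi$ is $\gamma$ times Lebesgue measure plus a purely atomic
measure, and that whenever $(s,s')$ is an atom, so are $(s,s)$ and
$(s',s')$.  Then, on an extension of the probability space, the atomic
part equals
\begin{equation}
 \sum_{i,l}\kappa\bigl(\alpha,\vartheta_i,\vartheta_l,\zeta_{\{i,l\}}\bigr)
 \,\delta_{(s_i,s_l)}.
 \label{eq:kall}
\end{equation}
Here $\kappa\ge0$ is measurable, $\{(s_i,\vartheta_i)\}$ is a unit-rate
Poisson process on $\R_+^2$, the $\zeta_{\{i,l\}}$ are uniform variables
independent of each other and of the process, and the pair of real random
variables $(\alpha,\gamma)$ is independent of all of these.}
\medskip

The further terms in Kallenberg's formula vanish under these hypotheses.
Each is either a diffuse measure carried by lines or has atoms with a
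coordinate that carries no diagonal atom.

The next lemma treats a random divisible law, so that the representation
depends measurably on the law.

\begin{silemma}
\label{lem:one}
Let $\Xi$ be a probability measure on $\mathcal D$.  There are a random
element $x$ of a standard Borel space and Borel maps $m(x)\in\mathcal D$,
$f(x,\theta)$, $q(x,\theta,\theta')$, and $\nu(x,\theta)\in\mathcal D$ such
that $m(x)\sim\Xi$ and the following holds.  Grow one generation from a
root with trait $x$, using $f$ and $q$.  Attach to the child at $\theta$
an independent graph with law $\nu(x,\theta)$.  Then, given $m(x)$, the
root component has law $m(x)$.
\end{silemma}

\begin{proof}
Draw $\mu\sim\Xi$, and then $\GG$ given $\mu$.  This is measurable by
Lemma~\ref{lem:thin}.  Let $n_r(t)$ count the core vertices of level $r$ in
$(0,t]$.  By Lemma~\ref{lem:core} we can choose constants
$w_1>w_2>\dots>0$ with $\Pp\{w_rn_r(r)>2^{-r}\}\le2^{-r}$.  By the
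Borel--Cantelli lemma, almost surely $\sum_rw_rn_r(t)<\infty$ for all $t$.

Fix Borel injections $\iota:\mathcal D\to(0,1)$ and
$\iota_r:\{0,1\}\times\mathcal D\to(w_{r+1},w_r)$.  With $\sim$ denoting
adjacency, define
\[
 \xi=\iota(\mu)\,\mathrm{Leb}
 +\sum_{v\in K}\iota_{L(v)}\bigl(\mathbf1\{v\sim0\},\nu^v\bigr)\,\delta_{(v,v)}
 +\sum_{u,v\in K,\ u\sim v}w_{L(u)}w_{L(v)}\,\delta_{(u,v)}.
\]
This measure is locally finite, and its law is invariant under (I1).  It
encodes exactly $\mu$, $\mathcal C$, and the $\nu^v$.  Apply
\eqref{eq:kall}, and put $x=(\alpha,\gamma)$ and
$m(x)=\iota^{-1}(\gamma)=\mu$.

The pairs $\theta_i=(\vartheta_i,\zeta_{\{i\}})$ with $s_i\le1$ form a
unit-rate Poisson process on $\R_+\times[0,1]$.  We identify this space
with $\R_+$ by a measure-preserving Borel isomorphism.  The diagonal weight
of point $i$ is a function of $(x,\theta_i)$.  When it is positive,
decoding it defines $f(x,\theta_i)\in\{0,1\}$ and $\nu(x,\theta_i)$.  When
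it is zero, the point almost surely has no edges, and we set $f=0$ and let
$\nu$ be the law of a single vertex.

Let $q(x,\theta_i,\theta_l)$ be the Lebesgue measure of the set of
$z\in[0,1]$ with
\[
 \kappa(\alpha,\vartheta_i,\vartheta_l,z)
 +\kappa(\alpha,\vartheta_l,\vartheta_i,z)>0.
\]
Given $x$ and the points, core edges are independent with these
probabilities.  One generation thus reproduces, jointly with $\mu$ and up
to isolated points, the core in $(0,1]$, its edges to the root, and its
laws $\nu^v$.  By Lemma~\ref{lem:pendant}, attaching independent graphs
reproduces the joint law of $\mu$ and $G_1$.
\end{proof}

\subsection{Iteration}

\begin{proof}[Proof that \textup{(b)} implies \textup{(d)}]
Put $\Xi_0=\delta_\mu$.  Given $\Xi_g$, let $x_g,m_g,f_g,q_g,\nu_g$ be
supplied by Lemma~\ref{lem:one}.  Let $\Xi_{g+1}$ be the distribution of
$\nu_g(x_g,\theta)$, where $\theta$ is an independent exponential
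variable.

Traits are pairs $(g,x)$, and the root has trait $(0,x_0)$.  A node with
trait $(g,x)$ uses $f_g(x,\cdot)$ and $q_g(x,\cdot,\cdot)$.  Its child at
$\theta$ is assigned the law $\nu_g(x,\theta)$.  The child receives the
trait $(g+1,x')$, where $x'$ is drawn from the conditional distribution of
$x_{g+1}$ given $m_{g+1}(x_{g+1})=\nu_g(x,\theta)$.  The uniform variable
needed for this draw can be made part of $\theta$, so this is a
construction of the form in Section~\ref{sec:rep}.

Lemma~\ref{lem:one} allows a $\Xi_g$-null set of exceptional laws, and we
check that these are never assigned.  If $N$ is $\Xi_{g+1}$-null, then for
almost every $x_g$ the set $\{\theta:\nu_g(x_g,\theta)\in N\}$ is
Lebesgue-null.  Also, a null set for $x_{g+1}$ has conditional probability
zero outside a $\Xi_{g+1}$-null set of laws.  There are countably many
nodes.  By induction on $g$, almost surely no node of generation $g$ has
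its law or its trait in a prescribed null set.

Now grow $g$ generations, and attach to each node of generation $g$ an
independent graph with its assigned law.  By Lemma~\ref{lem:one} and
induction on $g$, the root component has law $\mu$.  Nodes of generation
$g$ are at distance at least $g$ from the root, so the $g$-ball of this
graph is the $g$-ball of the full construction.  As $g$ is arbitrary, the
root component of the full construction is locally finite and has law
$\mu$.  This completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Typical nodes, the gate, and the two mechanisms}
\label{sec:s4}

\begin{proof}[Proof of Theorem~\ref{thm:typical}]
Sofic laws form a closed set, which is convex because disjoint unions of
graphs give mixtures.  Under (i), the laws $\nu_n$ in the proof that (a)
implies (b) are mixtures of laws $U(H)$.  So every $\mu_t$ is sofic, and
Theorem~\ref{thm:main} gives (ii).

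Under (ii), choose $H_n$ so that $\Th_{1/n}U(H_n)$ is within $1/n$ of
$\Th_{1/n}\mu_n=\mu$ in a metric for weak convergence.  This gives (iii).
Under (iii), the sizes of the thinned balls are tight, so
Lemma~\ref{lem:blow} gives $\Bl_{p_n}U(H_n)\to\mu$, and hence (i).  The
final bound is Lemma~\ref{lem:blow} with $\nu=U(H)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:frenkel}]
Under $\Th_{1/d_n}U(H_n)$, the expected number of rooted injective
homomorphisms of $F$ is $\mathrm{inj}(F,H_n)/(|H_n|d_n^{\,k})$.
Noninjective homomorphisms factor through connected graphs with at most
$k$ vertices, so there are $O(|H_n|d_n^{\,k-1})$ of them.  Ball sizes are
dominated by those of a branching process with
$\mathrm{Bin}(d_n,1/d_n)$ offspring, so each of their moments is bounded
in $n$.  A subsequence of the laws therefore converges, together with the
expected counts.  Theorem~\ref{thm:typical} applies to the limit.
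\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Each $\mu_T$ is sofic.  It therefore satisfies the mass-transport
principle, also when its vertices carry independent identically
distributed marks \citep{aldouslyons}: for an isomorphism-invariant
transport, the expected mass sent by the root equals the expected mass it
receives.  In particular, under $\mu$ the expected number of two-step
paths from the root is $\E\deg(\deg-1)<\infty$.  So $\Pi_\wedge$ is finite.

For $t\le T$, call $u\in G_t$ \emph{$T$-exposed} if it starts an induced
path $u,v,w$ in $G_t$ whose ends have no common neighbor in $G_T$ other
than $v$.  By \eqref{eq:scaled}, the expected number of such paths from
the root is
\begin{equation}
 t^2\int e^{-T\Gamma_\wedge}\,d\Pi_\wedge,
 \label{eq:exposed}
\end{equation}
which tends to $t^2\,\Pi_\wedge\{\Gamma_\wedge=0\}$ as $T\to\infty$.

Suppose $\mu$ is single-space.  Then $\mu_T$ is the same construction at
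rate $T$.  Put $g(\theta')=\int f(\theta)q(\theta,\theta')\,d\theta$.  By
the Mecke formula, \eqref{eq:exposed} with $t=1$ is at most
$\E\int ge^{-Tg}$.  This tends to zero, because $\E\int g$ is the expected
number of two-step paths from the root.

Conversely, suppose that \eqref{eq:exposed} tends to zero.  View $G_t$ as
the cluster of an open root in site percolation on $G_T$ with parameter
$t/T$.  Let each open vertex send unit mass to every $T$-exposed vertex
within open distance $r$ whose open $r$-ball has at most $m$ vertices.  By
mass transport, the probability that the root sends any mass is at most
$m$ times \eqref{eq:exposed}.  Let $T\to\infty$, and then let $m$, $r$, and
$t$ increase.  Almost surely, the ends of every induced two-step path in
$\GG$ have a second common neighbor.

If the pendant graph at some $v\in K$ contained a neighbor $w$ of $v$,
then $w$ and a neighbor of $v$ in $K\cup\{0\}$ would violate this.  So all
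pendant graphs are single vertices, and Lemma~\ref{lem:one} represents
$\mu$ by one generation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gate}]
\emph{Mean.}  Condition on the attributes of $k+1$ specified nodes.  Let
$p_S$ be the probability that a further node has pattern $S$, and put
$p=(p_S)$ and $p_0=1-|p|$.  The counts are multinomial and independent of
the edges among the specified nodes, with
\[
 \Pp\{N=j\}=\frac{(n-k-1)_{|j|}}{j!}\,p^j\,p_0^{\,n-k-1-|j|}.
\]
If $w_F$ is the conditional probability that these nodes induce $F$, then
\[
 \E W_n(F,Q)=(n-1)_k\,
 \E\bigl[w_F\,p_0^{\,n-k-1}\,Q(np/p_0);\ p_0>0\bigr]\ge0 .
\]

\emph{Variance.}  The number $n\widehat M_F(j)$ counts copies with an
arbitrary root.  At most $(k+1)(k+|j|)^k$ of them contain a given node.
Removing the edges at node $i$ affects only copies that contain $i$ or one
of its neighbors.  Since $n^{|j|}/(n-k-1)_{|j|}\le2^{|j|}$, this removal
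changes $nW_n$ by at most $c(F,Q)\{1+\deg(i)\}$.

Generate the graph from $n$ independent inputs, the $i$th consisting of
$Z_i$ and the uniform variables of the pairs $\{i,l\}$ with $l<i$.
Resampling this input changes only edges at $i$.  The inequality of
\citet{efronstein} gives
\[
 \Var W_n\le\frac{2c(F,Q)^2\,\E\{1+\deg(1)\}^2}{n}
 \le8c(F,Q)^2n^{-1/2}.
\]
By Chebyshev's inequality, the rejection probability is at most
$\sum_{i\ge1}2\cdot4^{-i}n^{-1/4}\le n^{-1/4}$.

\emph{Power.}  By the theorem of \citet{haviland}, an array is the moment
sequence of a measure on the orthant if the associated linear functional
is nonnegative on every polynomial that is nonnegative there.  If
$j!\,M_F^\mu(j)$ were the moments of a measure $\widetilde\Pi$, then
$e^{|\lambda|}\widetilde\Pi$ would satisfy \eqref{eq:mp}.  So if $\mu$ is
not latent, there are $F$ and $Q\ge0$ with
$\sum_jc_j\,j!\,M_F^\mu(j)<0$.  Increasing the coefficients slightly makes
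them rational and preserves both inequalities.  Each $\widehat M_F(j)$ is
the average of a bounded local function.  Hence $W_n(F,Q)$ converges in
probability to this negative number, while its threshold tends to zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mech}]
(i) The expected number of edges at the root whose ends have $i$ common
neighbors is $(i+1)\beta_{i+1}$.  Necessity is therefore a marginal of
\eqref{eq:mp} for an edge.  Conversely, given $\pi$, put $b=\pi\{0\}$ and
$\varpi(d\lambda)=\lambda^{-1}\pi(d\lambda)$ on $(0,\infty)$.  Then
\[
 \beta_i=b\,\mathbf1\{i=1\}+\int\Po_\lambda(i)\,\varpi(d\lambda).
\]
Let the trait of each node be an independent Poisson process
$\{\lambda_l\}$ with intensity $\varpi$.  Its space consists of disjoint
intervals of lengths $\lambda_l$, within each of which $f=q=1$, and one
interval of length $b$ on which $f=1$.  Elsewhere $f$ and $q$ vanish.  This
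tree of latent spaces is the team network.  Finally, if some $\beta_i$
with $i\ge2$ is positive, then $\pi$ charges $(0,\infty)$, and all
$\beta_i$ are positive.

(ii) Condition on the root trait, and put $\Lambda=\int f$.  The neighbors
of the root form a Poisson process $V$ with intensity $f$.  Given $V$, the
number of neighbors added by closure is Poisson with mean
\[
 J(V)=\int\{1-f(y)\}\Bigl[1-\prod_{v\in V}\{1-\tau q(v,y)\}\Bigr]dy,
\]
which is at most a constant times $|V|$.  So
$\Psi(s)=\E(1-s)^{\deg}=\E(1-s)^{|V|}e^{-sJ(V)}$ extends from $[0,1]$ to an
entire function.

For $s>1$, let $Y$ be a Poisson process with intensity $s(1-f)$,
conditionally independent of $V$.  Then $e^{-sJ(V)}$ is the conditional
mean of $\prod_{v\in V}\prod_{y\in Y}\{1-\tau q(v,y)\}$.  Averaging over
$V$ first gives
\[
 \Psi(s)=\E\exp\Bigl[-\Lambda-(s-1)\int f(v)
 \prod_{y\in Y}\{1-\tau q(v,y)\}\,dv\Bigr].
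\]
Given the trait, the second term in the exponent has mean absolute value
$(s-1)\int fe^{-s\tau\Theta}$.  This tends to zero as $s\to\infty$, by
domination with $f/(\tau\Theta)$.  Hence
$\Psi(s)\to\E e^{-\Lambda}=\Psi(1)$.

If the degree were mixed Poisson, then by analyticity $\Psi$ would be the
Laplace transform of the mixing law on all of $(0,\infty)$.  The equality
$\Psi(\infty)=\Psi(1)$ would force that law to be $\delta_0$, so the root
would be almost surely isolated.  This is a contradiction.
\end{proof}

\paragraph{The finite-range spatial model.}
In the limit of the model of \citet{pr}, the root trait is its location
and its popularity $w_0$, and $\theta=(u,w)$ is a displacement and a
popularity.  The link is $1-\exp\{-aww'k(u-u')\}$, with $a>0$ and $k$
bounded and compactly supported.  So $\int f$ and $\int q(\theta,\cdot)$
are bounded.  Fix a trait with $\int f>0$.  Then $f$ vanishes outside a
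bounded set of $u$ and is at most a constant times $\min(w,1)$.  Restrict
the integral defining $\Theta$ to popularities in a compact subinterval
of $(0,\infty)$ with positive probability.  There $1-f$ is bounded below,
so $\Theta$ is at least a positive constant times $\min(w,1)$.  Hence
$\int_{\{f>0\}}f/\Theta<\infty$.

\end{document}
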